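\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Part}{\mathfrak{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\setminus}
\newcommand{\mean}[1]{\langle #1\rangle}
\DeclareMathOperator{\Fix}{Fix}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defin}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{The Limits of Monotone Associated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Associated consistency characterizes a value by iterating a map from cooperative games to cooperative games, usually a specific linear one.
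In this paper, we study the iteration of an arbitrary \emph{regular} game map: a map on the space of TU-games, linear or not, that preserves the worth of the grand coalition, fixes the null game, and is monotone in the marginal contributions of each player.
For at least four players, we prove that a symmetric regular map either takes a fixed convex combination of each game and its dual, or has iterates converging geometrically to the Shapley value.
Hence exactly three of these maps are idempotent: the identity, the Shapley value, and the Shapley-Hodge associated game (SHoGa) of Mastropietro and Vaccarino.
Furthermore, without symmetry and for any number of players, we show that the even iterates of a regular map converge, and we classify the possible sets of fixed games by means of coalition structures.
Finally, we give a formula for all the linear idempotent regular maps.
\end{abstract}

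\noindent{\small\textbf{\textit{MSC 2020:}} 91A12, 47H07, 47H09}

\section{Introduction}

A value for cooperative games can be justified by showing that it is unaffected when coalitions reassess their worth.
Hamiache \cite{hamiache2001} proposed one such reassessment, the associated game, and proved that its repetition converges to an additive game.
It follows that the Shapley value \cite{shapley} is the only continuous value that is invariant under this reassessment and pays each player her own worth in additive games.
The convergence was later derived by matrix methods \cite{xu2008,hamiache2010,beal}, and other associated games were designed for other values \cite{hwang,driessen,xu2015,hamiachenavarro,navarro}.
Kleinberg \cite{kleinberg} found all the linear symmetric values consistent with Hamiache's map.
However, each of these works starts from a prescribed family of linear maps.
They do not tell how much the conclusion depends on the formula chosen.

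Mastropietro and Vaccarino \cite{MV} suggested studying the maps themselves.
Their notion of \emph{game map} covers both associated games and generalized values \cite{marichal,flores}, and they asked which axioms such a map should satisfy.
With five axioms, linearity among them, they singled out the Shapley-Hodge associated game, or SHoGa,
\begin{equation}\label{eq:shoga}
 \chi(u)=\tfrac12(u+u^*),\qquad u^*(S)=u(N)-u(N\sm S),
\end{equation}
and they related it to the Hodge decomposition of games introduced in \cite{stern}.
The map $\chi$ is idempotent and its image contains non-additive games.
Thus a natural reassessment can fail to lead to any value, and one would like to know all the ways in which this can happen.

We answer this question for the game maps that satisfy the analogues of Young's axioms \cite{young}.
We call a game map \emph{regular} if it preserves the worth of the grand coalition, fixes the null game, and is monotone in the marginal contributions of each player.
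Neither linearity nor continuity is assumed.
The class contains SHoGa, the Shapley and Banzhaf generalized values, Hamiache's maps with parameter at most $1/(n-1)$, and infinite-dimensional families of nonlinear maps.
Our main result, Theorem \ref{thm:main}, states that a symmetric regular map $\gamma$ on $n\ge4$ players satisfies exactly one of
\begin{equation}\label{eq:dichotomy}
 \lim_{m\to\infty}\gamma^m(u)=\phi(u)\ \ \forall u,
 \qquad\qquad
 \gamma(u)=p\,u+(1-p)\,u^*\ \ \forall u,
\end{equation}
where $\phi$ is the Shapley value and $p\in[0,1]$ is a constant.
Therefore Hamiache's characterization holds for every map in this class outside a single segment, whose midpoint is SHoGa.
The image of one game, the three-person majority game, decides between the two cases and bounds the rate of convergence.
Moreover, the identity, the Shapley value and SHoGa are the only idempotent maps in the class.
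Both the alternative and the list of idempotents fail for two and for three players.

We also remove the symmetry assumption.
For any number of players, the even iterates of a regular map converge (Theorem \ref{thm:period}).
Its fixed games determine a partition of the players, and on each block the map fixes either all games or exactly the constant sum games, up to a truncation that can occur only on blocks of two or three players (Theorem \ref{thm:fixed}).
Finally, a linear idempotent regular map orders these blocks at random and applies the identity or SHoGa within each block (Theorem \ref{thm:linear}).
When all blocks are singletons, this is Weber's description of random order values \cite{weber}.

Two further works are close in spirit.
McQuillin \cite{mcquillin} used idempotence as an axiom, under the name of recursion, to select a linear extension of the Shapley value to games with externalities.
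P\'erez-Castrillo and Sun \cite{perez} axiomatized operators that send a game to a game with fewer players.
We are not aware of an earlier classification of the fixed games or the limits of a class of nonlinear game maps.
The only game-theoretic theorem used in our proofs is Young's, which is recalled below.

\section{Axiomatic framework}

\subsection{Preliminaries}

Let $N=\{1,\dots,n\}$ with $n\ge2$.
A game is a function $u$ from the subsets of $N$ to $\R$ with $u(\emptyset)=0$, and $\G^N$ denotes the vector space of games.
We often write $i$ for $\{i\}$.
A game is additive if $u(S)=\sum_{i\in S}u(i)$ for all $S$, monotone if $u(S)\le u(T)$ whenever $S\subseteq T$, and constant sum if $u=u^*$.
The unanimity game $\theta_R$ equals $1$ on the coalitions containing $R$ and $0$ elsewhere.
A permutation $\sigma$ of $N$ acts by $(\sigma u)(\sigma S)=u(S)$.

It is convenient to halve the marginal contributions. We set
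\[
 D_iu(S)=\tfrac12\big(u(S\cup i)-u(S)\big)\quad(S\subseteq N\sm i),
 \qquad \|u\|=\max_{i\in N}\|D_iu\|_\infty .
\]
A coalition $B$ is a carrier of $u$ if $D_ju=0$ for all $j\notin B$.
The games with carrier $B$ form a subspace $\G^B$, which we identify with the space of games on $B$.

A value is a function $\psi\colon\G^N\to\R^N$.
We identify a payoff vector with the additive game that it defines, so that the Shapley value
\[
 \phi_i(u)=\sum_{S\subseteq N\sm i}\frac{|S|!\,(n-|S|-1)!}{n!}\big(u(S\cup i)-u(S)\big)
\]
is a map from $\G^N$ to itself.

\begin{thm}[Young \cite{young}]\label{thm:young}
The Shapley value is the only value $\psi$ on $\G^N$ such that, for all games $u,v$, permutations $\sigma$ and players $i$, one has $\sum_j\psi_j(u)=u(N)$, $\psi_{\sigma(i)}(\sigma u)=\psi_i(u)$, and $\psi_i(u)\le\psi_i(v)$ whenever $D_iu\le D_iv$.
\end{thm}

We will work in the Walsh basis, see \cite{grabisch}.
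Encode a coalition $S$ by the vector $x$ with $x_j=1$ for $j\in S$ and $x_j=-1$ otherwise, and put $x^R=\prod_{j\in R}x_j$.
The games
\[
 w_R(S)=x^R-(-1)^{|R|},\qquad \emptyset\ne R\subseteq N,
\]
are a basis of $\G^N$, and we write $u=\sum_R\hat u(R)\,w_R$.
Regard $D_iu$ as a function on $Q_i=\{-1,1\}^{N\sm i}$, and denote by $\mean{f}$ the uniform average of $f$ over $Q_i$. Then
\begin{equation}\label{eq:walsh}
 D_iu=\sum_{R\ni i}\hat u(R)\,x^{R\sm i},\qquad
 u(N)=2\sum_{|R|\text{ odd}}\hat u(R),
\end{equation}
and $\hat u(R)=\mean{x^{R\sm i}D_iu}$ for every $i\in R$.
In particular, $D_i$ maps $\G^N$ onto the functions on $Q_i$, $\|w_R\|=1$, and $|\hat u(R)|\le\|u\|$.
The space $\G^B$ is spanned by the $w_R$ with $R\subseteq B$, and the additive games by the $w_i$.

Since $w_R^*=(-1)^{|R|+1}w_R$, the constant sum games are spanned by the $w_R$ with $|R|$ odd, and $\chi$ deletes the other coefficients.
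Equivalently, $D_i\chi(u)$ is the even part of $D_iu$, where a function $f$ on $Q_i$ is even if $f(-x)=f(x)$ and odd if $f(-x)=-f(x)$.

\subsection{The central definition: regular game map}

Following \cite{MV}, a game map is any function $\gamma\colon\G^N\to\G^N$.
We write $\gamma^m$ for its $m$-th iterate and $\Fix\gamma=\{u:\gamma(u)=u\}$.
The map is idempotent if $\gamma^2=\gamma$.

\begin{defin}\label{def:regular}
We consider the following axioms for a game map $\gamma$.
\begin{itemize}[labelwidth=1.2cm,align=parleft,leftmargin=1.5cm]
 \item[GC] Grand coalition: $\gamma(u)(N)=u(N)$ for every game $u$.
 \item[MON] Monotonicity: for all games $u,v$ and each player $i$, if $D_iu\le D_iv$ then $D_i\gamma(u)\le D_i\gamma(v)$.
 \item[NG] Null game: $\gamma(0)=0$.
 \item[SYM] Symmetry: $\gamma(\sigma u)=\sigma\gamma(u)$ for all games $u$ and permutations $\sigma$.
\end{itemize}
The map is \emph{regular} if it satisfies GC, MON and NG, and \emph{symmetric} if it satisfies SYM.
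\end{defin}

The MON axiom says that a player who becomes more productive in every coalition does not become less productive after the reassessment.
For a map whose image consists of additive games, GC, MON and SYM are the hypotheses of Theorem \ref{thm:young}.
The NG axiom is the case $u=0$ of the null coalition axiom of \cite{MV}.

Regularity is preserved by compositions, averages and pointwise limits.
In addition, if $\gamma$ is regular, $u_0$ is a game and $t>0$, then
\begin{equation}\label{eq:recenter}
 u\longmapsto t^{-1}\big(\gamma(u_0+tu)-\gamma(u_0)\big)
\end{equation}
is regular.

Both of the families that motivated \cite{MV} provide regular maps.
Hamiache's associated game is
\[
 \eta_t(u)(S)=u(S)+t\sum_{j\notin S}\big(u(S\cup j)-u(S)-u(j)\big).
\]
It satisfies GC, NG and SYM, and
\[
 D_i\eta_t(u)(S)=\big(1-t(n-|S|)\big)D_iu(S)+t\,D_iu(\emptyset)+t\sum_{j\notin S\cup i}D_iu(S\cup j).
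\]
The first two terms combine when $S=\emptyset$, so MON holds for $0\le t\le1/(n-1)$.
This is only part of the range $0<t<2/n$ treated in \cite{hamiache2001}.

Next, a random coalition $X$ defines the probabilistic generalized value
\begin{equation}\label{eq:genvalue}
 \beta_X(u)(S)=\E\big[u(X\cup S)-u(X\sm S)\big].
\end{equation}
We have $D_i\beta_X(u)(S)=\E[D_iu(Y)]$, where $Y=X\cup S$ if $i\notin X$ and $Y=X\sm(S\cup i)$ if $i\in X$.
Hence $\beta_X$ is regular.
A uniform $X$ gives the Banzhaf generalized value.
Choosing first $|X|$ uniformly, and then $X$ uniformly of that size, gives the Shapley generalized value \cite{marichal,flores}.
If $X=\emptyset$ with probability $p$ and $X=N$ otherwise, we obtain
\[
 \chi_p(u)=p\,u+(1-p)\,u^*,\qquad 0\le p\le1 .
\]
This map keeps $\hat u(R)$ for $|R|$ odd and multiplies it by $2p-1$ for $|R|$ even.
SHoGa is $\chi_{1/2}$.

\subsection{Regular game maps in the Walsh basis}

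For a regular map $\gamma$ and a nonempty coalition $R$, let $\Gamma_R(u)$ be the coefficient of $w_R$ in $\gamma(u)$.

\begin{lem}\label{lem:basic}
Let $\gamma$ be regular.
\begin{enumerate}[label=(\alph*)]
 \item For each $i$ there is an order-preserving map $\gamma_i$ on the functions on $Q_i$ such that $D_i\gamma(u)=\gamma_i(D_iu)$ and $\gamma_i(0)=0$.
 \item $\gamma(u+a)=\gamma(u)+a$ for every additive game $a$, and $\gamma_i(f+c)=\gamma_i(f)+c$ for every constant $c$.
 \item $\|D_i(\gamma(u)-\gamma(v))\|_\infty\le\|D_i(u-v)\|_\infty$. In particular, $\gamma$ is nonexpansive and $\gamma(\G^B)\subseteq\G^B$ for every $B$.
 \item $\Gamma_R(u)$ depends only on the coefficients $\hat u(R')$ with $R'\supseteq R$.
 \item If $\Gamma_R(u+sw_R)=\Gamma_R(u)+s$, then $\gamma(u+sw_R)=\gamma(u)+sw_R$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By MON, $D_iu=D_iv$ implies $D_i\gamma(u)=D_i\gamma(v)$. Since $D_i$ is onto, $\gamma_i$ is well defined. The two properties are MON and NG.

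(b) Adding $cw_i$ to $u$ does not change $D_ju$ for $j\ne i$. By (a), $\gamma(u+cw_i)-\gamma(u)$ has carrier $\{i\}$, and by GC it equals $cw_i$. The second claim follows from $D_iw_i=1$.

(c) This is the standard argument of \cite{crandall}. If $c=\|f-f'\|_\infty$, then $f'-c\le f\le f'+c$, so $|\gamma_i(f)-\gamma_i(f')|\le c$ by (a) and (b).

(d) If $R'\not\supseteq R$, choose $i\in R\sm R'$. A change of $\hat u(R')$ does not affect $D_iu$, hence it does not affect $\Gamma_R(u)=\mean{x^{R\sm i}\gamma_i(D_iu)}$.

(e) Let $h=\gamma(u+sw_R)-\gamma(u)$. By (c), $D_jh=0$ for $j\notin R$ and $|D_ih|\le|s|$ for $i\in R$. For $i\in R$ we also have $\mean{x^{R\sm i}D_ih}=s$, which forces $D_ih=s\,x^{R\sm i}$. Thus $h=sw_R$.
\end{proof}

\begin{rmk}
A linear map satisfying GC is regular if and only if it fixes the additive games and sends monotone games to monotone games.
Necessity follows from (a) and (b).
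Conversely, if $D_iu\ge0$, then $u+c\sum_{j\ne i}w_j$ is monotone for large $c$, and so $D_i\gamma(u)\ge0$.
\end{rmk}

\begin{defin}
For a regular map $\gamma$ we set
\[
 g_R(s)=\Gamma_R(sw_R),\qquad I_R=\{s\in\R: g_R(s)=s\},
\]
and we denote by $\F$ the family of coalitions $R$ with $|R|\ge2$ and $I_R\ne\{0\}$.
\end{defin}

The function $g_R$ is $1$-Lipschitz and vanishes at $0$.
Hence $s-g_R(s)$ is continuous and nondecreasing, and $I_R$ is a closed interval containing $0$.
For singletons, $I_i=\R$.

\section{Properties of fixed games}

Throughout this section $\gamma$ is regular, and no symmetry is assumed.
We first show that $\Fix\gamma$ is a product of intervals.

\begin{prop}\label{prop:box}
A game $u$ is fixed by $\gamma$ if and only if $\hat u(R)\in I_R$ for every $R$.
\end{prop}

\begin{proof}
We use induction on the number of nonzero coefficients, the case $u=0$ being NG.
Let $R$ be maximal for inclusion among the coalitions with $\hat u(R)\ne0$, and write $u=v+sw_R$ with $s=\hat u(R)$.
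By Lemma \ref{lem:basic}(d), $\Gamma_R(u)=g_R(s)$ and $\Gamma_R(v)=0$.
If $s\notin I_R$, then $u$ is not fixed.
If $s\in I_R$, Lemma \ref{lem:basic}(e) gives $\gamma(u)=\gamma(v)+sw_R$, so $u$ is fixed if and only if $v$ is.
\end{proof}

\begin{rmk}
Let $L_iu(S)=u(S)-u(S\triangle i)$.
The Hodge component of $u$ for player $i$ is the game $y$ solving the Poisson equation $\sum_jL_jy=L_iu$ \cite{stern,MV}.
Since $L_iw_R$ equals $2x^R$ for $i\in R$ and $0$ otherwise, $y=\sum_{R\ni i}\hat u(R)w_R/|R|$.
Therefore a regular map that fixes a game also fixes all its Hodge components.
\end{rmk}

The intervals $I_R$ are subject to two constraints.

\begin{lem}\label{lem:closure}
Let $R,R'$ be distinct members of $\F$, let $i\in R\cap R'$, and put $R''=(R\triangle R')\cup i$.
Then $I_R=I_{R'}=I_{R''}=\R$. In particular, $R''\in\F$.
\end{lem}

\begin{proof}
Choose interior points $c\in I_R$ and $c'\in I_{R'}$.
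The game $u_0=cw_R+c'w_{R'}$ is fixed, and the map \eqref{eq:recenter} with $t=1$ has fixed set $\Fix\gamma-u_0$.
Passing to this map, we may assume that $[-s,s]\subseteq I_R\cap I_{R'}$ for some $s>0$.

We use the following observation.
If $\gamma_i$ fixes $f_1,\dots,f_4$ and $f=\max\{f_1,f_2\}=\min\{f_3,f_4\}$, then $\gamma_i$ fixes $f$.
Indeed, the first expression gives $\gamma_i(f)\ge f$ and the second gives $\gamma_i(f)\le f$.

Let $a=x^{R\sm i}$ and $b=x^{R'\sm i}$, so that $ab=x^{R''\sm i}$.
By Proposition \ref{prop:box}, $\gamma_i$ fixes the functions $\pm sa\pm sb$ and their sums with constants.
Since $a$ and $b$ take the values $\pm1$,
\[
 ab=\max\{a+b-1,\,-a-b-1\}=\min\{1+a-b,\,1-a+b\}.
\]
So $\gamma_i$ fixes $sab$ and, replacing $a$ by $-a$, also $-sab$.
By \eqref{eq:walsh} this yields $[-s,s]\subseteq I_{R''}$.

By Proposition \ref{prop:box} again, $\gamma_i$ now fixes the functions $\pm sa\pm sb\pm sab$ and their sums with constants. Moreover,
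\begin{align*}
 2a&=\max\{a+b+ab-1,\ a-b-ab-1\}\\
   &=\min\{a+b-ab+1,\ a-b+ab+1\}.
\end{align*}
So $\gamma_i$ fixes $2sa$, and in the same way $-2sa$ and $\pm2sb$.
Thus $[-2s,2s]\subseteq I_R\cap I_{R'}$, and the argument can be repeated indefinitely.
\end{proof}

\begin{lem}\label{lem:triples}
If $R\in\F$, then every $T\subseteq R$ with $|T|=3$ belongs to $\F$.
\end{lem}

\begin{proof}
Assume $T\ne R$, and choose $s>0$ and $\tau\in\{-1,1\}$ with $\tau s\in I_R$.
For $i\in T$ put $a=\tau x^{R\sm i}$, $b=x^{T\sm i}$ and
\[
 f=sa(1-b)=D_i\big(\tau s\,w_R-\tau s\,w_{(R\sm T)\cup i}\big).
\]
By Lemma \ref{lem:basic}(d), $\mean{a\,\gamma_i(f)}=\tau g_R(\tau s)=s$.
From $sb-s\le f\le s-sb$ we get $\gamma_i(sb)-s\le\gamma_i(f)\le s+\gamma_i(-sb)$, and therefore
\[
 a\,\gamma_i(f)\le\frac{1+a}2\big(s+\gamma_i(-sb)\big)+\frac{1-a}2\big(s-\gamma_i(sb)\big).
\]
The games $\gamma(\pm sw_T)$ have carrier $T$, so the functions $\gamma_i(\pm sb)$ are orthogonal to $a$. Their averages are $\Gamma_i(\pm sw_T)$.
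Averaging the last inequality gives $\Gamma_i(sw_T)\le\Gamma_i(-sw_T)$.

On the other hand, GC and \eqref{eq:walsh} show that, for every triple $T$ and every $t\in\R$,
\begin{equation}\label{eq:triple}
 \sum_{i\in T}\Gamma_i(tw_T)=t-g_T(t).
\end{equation}
Summing over $i\in T$, we find $0\le s-g_T(s)\le-s-g_T(-s)\le0$. Hence $s\in I_T$.
\end{proof}

These are the only constraints, and they produce a coalition structure.
For disjoint coalitions $B$ and $Z$, define the game $u_{B,Z}\in\G^B$ by
\[
 u_{B,Z}(S)=u\big(Z\cup(S\cap B)\big)-u(Z).
\]
If $\prec$ is a linear order on the blocks of a partition, let $P_\prec(B)$ be the union of the blocks that precede $B$.

\begin{thm}\label{thm:fixed}
A set $F\subseteq\G^N$ is the set of fixed games of some regular game map if and only if $F=\sum_{B\in\Part}F_B$, where $\Part$ is a partition of $N$ and each $F_B$ is of one of the following types:
\begin{enumerate}[label=(\roman*)]
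 \item $F_B=\G^B$;
 \item $|B|\ge3$ and $F_B$ is the space of constant sum games in $\G^B$;
 \item $|B|\in\{2,3\}$ and $F_B=\{a+sw_B: a\in\G^B\text{ additive},\ s\in I\}$, for a closed interval $I$ with $\{0\}\subsetneq I\subsetneq\R$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $F=\Fix\gamma$.
Write $i\sim j$ if $i=j$ or if some member of $\F$ contains both players.
Suppose that $i,j,k$ are distinct, $\{i,j\}\subseteq R\in\F$ and $\{i,k\}\subseteq R'\in\F$.
If neither $R$ nor $R'$ contains all three players, then $(R\triangle R')\cup i$ does, and it belongs to $\F$ by Lemma \ref{lem:closure}.
In any case $\{i,j,k\}\in\F$ by Lemma \ref{lem:triples}.
Hence $\sim$ is an equivalence relation. Let $\Part$ be the set of its classes.
Every member of $\F$ lies in one block, and every triple contained in a block belongs to $\F$.

Fix a block $B$ with $|B|\ge3$.
Let $R\subseteq B$ be in $\F$, and let $j,k\in B$ be distinct with $|R\triangle\{j,k\}|\ge2$.
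There is a player $i\in R\sm\{j,k\}$, and $R\ne\{i,j,k\}$.
Lemma \ref{lem:closure}, applied to $R$ and $\{i,j,k\}$, gives $R\triangle\{j,k\}\in\F$.
Such moves connect any two subsets of $B$ whose sizes are at least two and have the same parity: enlarge the smaller one by pairs, and then exchange one player at a time.
So $\F$ contains all the subsets of $B$ of odd size at least three, and either all or none of the nonempty subsets of even size.

If a block contains more than one member of $\F$, each of these members meets another one.
Then all their intervals equal $\R$ by Lemma \ref{lem:closure}, and the block is of type (i) or (ii).
If a block $B$ contains exactly one member, that member is $B$ and $|B|\in\{2,3\}$.
The block is then of type (iii), unless $I_B=\R$, in which case it is of type (i) or (ii).
The remaining blocks are singletons, of type (i).
Proposition \ref{prop:box} gives the stated decomposition.

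For the converse, define $\rho_B\colon\G^B\to F_B$ as the identity in type (i) and as $\chi$ in type (ii).
In type (iii), let $\mathrm{pr}_I$ be the nearest point map onto $I$, and set
\begin{equation}\label{eq:clip}
 \rho_B(v)=\phi(v)+\mathrm{pr}_I\big(\hat v(B)\big)\big(w_B-\phi(w_B)\big).
\end{equation}
Without $\mathrm{pr}_I$, this formula defines a map $\Lambda$, which is the identity for $|B|=2$ and $\chi$ for $|B|=3$.
Since $\mathrm{pr}_I$ is nondecreasing and $1$-Lipschitz, $\rho_B(v)-\rho_B(v')$ is a convex combination of $\phi(v-v')$ and $\Lambda(v-v')$.
Thus, in all three types, $\rho_B$ is a regular map on the player set $B$ that fixes $F_B$ pointwise.
Choose an order $\prec$ on $\Part$ and put
\begin{equation}\label{eq:ordered}
 \pi_\prec(u)=\sum_{B\in\Part}\rho_B\big(u_{B,P_\prec(B)}\big).
\end{equation}
This map satisfies NG, and it satisfies GC because the sum telescopes at $N$.
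It satisfies MON because, for $i\in B$, each marginal contribution of $i$ in $u_{B,Z}$ is a marginal contribution of $i$ in $u$.
Its image lies in $F$.
If $u=\sum_Bv_B$ with $v_B\in F_B$, then $u_{B,Z}=v_B$, so $u$ is fixed.
Hence $\Fix\pi_\prec=F$.
\end{proof}

The next result shows that a regular map fixing all the constant sum games is necessarily linear.

\begin{prop}\label{prop:rigid}
Let $n\ge3$. If $\gamma$ fixes every constant sum game, then $\gamma=\chi_p$ for some $p\in[0,1]$.
\end{prop}

\begin{proof}
\emph{Step 1: $\Gamma_R(u)=\hat u(R)$ for all $u$, whenever $|R|\ge3$ is odd.}

Let $h(u)=\chi(\gamma(u)-u)$, with coefficients $h_R(u)$.
They equal $\Gamma_R(u)-\hat u(R)$ for $|R|$ odd and vanish for $|R|$ even.
By hypothesis, $\gamma_i$ fixes all even functions.
Any $f$ lies between the even functions $\min\{f(x),f(-x)\}$ and $\max\{f(x),f(-x)\}$, so $\gamma_i(f)$ does too.
Since $D_ih(u)$ is the even part of $\gamma_i(D_iu)-D_iu$, for each $x\in Q_i$ we obtain
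\begin{equation}\label{eq:vanish}
 D_iu(x)=D_iu(-x)\ \Longrightarrow\ D_ih(u)(x)=0 .
\end{equation}

Suppose that the claim fails.
Take $R$ of the largest size $r\ge3$ such that $h_R(u)\ne0$ for some $u$, and fix this $u$. Note that $r$ is odd.
Choose $k\in R$, put $A=R\sm k$, and choose $i\in A$.
For $z\in\{-1,1\}^{N\sm A}$, let $H_z$ be the set of $x\in Q_i$ that agree with $z$ outside $A$.
On $H_z$ the odd part of $D_iu$ can be written as $\sum_{C\subseteq A\sm i}c_C\,x^C$. Define
\[
 u'=u-\sum_{|C|\text{ odd}}c_C\,w_{C\cup i}-\sum_{|C|\text{ even}}c_C\,z_k\,w_{C\cup\{i,k\}} .
\]
The function $D_i(u-u')$ is odd, and on $H_z$ it coincides with the odd part of $D_iu$.
By \eqref{eq:vanish}, $D_ih(u')$ vanishes on $H_z$.
The coefficient of $x^{A\sm i}$ in its restriction to $H_z$ is therefore zero:
\[
 0=\sum_{R'\supseteq A}h_{R'}(u')\,z^{R'\sm A}=\sum_{j\notin A}h_{A\cup j}(u')\,z_j .
\]
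The second equality holds because $|A|$ is even and $r$ is maximal.

As $|A\sm i|=r-2$ is odd, the expansion of $u-u'$ involves only coalitions of size less than $r$.
So $h_{A\cup j}(u')=h_{A\cup j}(u)$ by Lemma \ref{lem:basic}(d).
We conclude that $\sum_{j\notin A}h_{A\cup j}(u)z_j=0$ for every $z$.
This gives $h_R(u)=0$, a contradiction.

\emph{Step 2: $\gamma$ is linear.}

By Step 1 and Lemma \ref{lem:basic}(b),(e), $\gamma(u+v)=\gamma(u)+v$ for every constant sum game $v$.
Hence $\gamma_i(f+e)=\gamma_i(f)+e$ for every even $e$.
If $f$ and $f'$ are odd, then $e=|f-f'|$ is even and $f'-e\le f\le f'+e$.
So $|\gamma_i(f)-\gamma_i(f')|\le|f-f'|$ at every point.
It follows that there are $1$-Lipschitz functions $\Phi_x\colon\R\to\R$ with $\Phi_x(0)=0$ such that
\[
 \gamma_i(f)(x)=\Phi_x\big(f(x)\big)\quad\text{for all odd }f .
\]

Let $x,y\in Q_i$ differ only in the coordinate $j$, and choose $k\notin\{i,j\}$. Then $x_k=y_k$, so $y\ne-x$.
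The difference $D_i\gamma(u)(x)-D_i\gamma(u)(y)$ involves only the coefficients $\Gamma_R(u)$ with $i,j\in R$.
By Lemma \ref{lem:basic}(d), it does not change when $t\,x_k\,w_{\{i,k\}}$ is added to $u$.
Taking $u$ with $D_iu$ odd, $D_iu(x)=s$ and $D_iu(y)=0$, we get
\[
 \Phi_x(s+t)-\Phi_y(t)=\Phi_x(s)\qquad\forall s,t\in\R .
\]
With $s=0$ this gives $\Phi_x=\Phi_y$, and then $\Phi_x$ is additive.
By continuity, and since the cube $Q_i$ is connected, $\Phi_x(t)=\lambda_it$ with $\lambda_i\in[-1,1]$ independent of $x$.

Thus, for $i\in R$, $\Gamma_R(u)$ equals $\hat u(R)$ if $|R|$ is odd and $\lambda_i\hat u(R)$ if $|R|$ is even.
The case $R=\{i,j\}$ shows that all the $\lambda_i$ have a common value $\lambda$.
Hence $\gamma=\chi_p$ with $p=(1+\lambda)/2$.
\end{proof}

\section{Dynamic characterization}

We now turn to iteration.
We start from two inequalities for linear maps, which we will apply to the derivatives of a nonlinear map.
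They are proved without symmetry, since the derivative of a symmetric map at a given game need not be symmetric.

\subsection{Interlude: eigenvalues of a linear game map}

Let $J$ be a linear regular map, and let $\lambda_R$ be the coefficient of $w_R$ in $J(w_R)$.
By Lemma \ref{lem:basic}(d), $J$ is triangular in the Walsh basis, so the $\lambda_R$ are its eigenvalues.

\begin{lem}\label{lem:eigen}
The eigenvalues of a linear regular map satisfy:
\begin{enumerate}[label=(\alph*)]
 \item $|\lambda_R+\lambda_{R'}|\le1+\lambda_{(R\triangle R')\cup i}$ whenever $i\in R\cap R'$;
 \item $3|\lambda_R|\le2+\lambda_T$ whenever $T\subseteq R$ and $|T|=3$.
\end{enumerate}
\end{lem}

\begin{proof}
The operator $J_i$ of Lemma \ref{lem:basic}(a) is linear, preserves order and fixes the constants. So it is a stochastic matrix on $Q_i$.

(a) Draw $x$ uniformly from $Q_i$, and then $y$ from $J_i(x,\cdot)$.
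The random signs $a=x^{R\sm i}y^{R\sm i}$ and $b=x^{R'\sm i}y^{R'\sm i}$ have expectations $\lambda_R$ and $\lambda_{R'}$, and $ab$ has expectation $\lambda_{(R\triangle R')\cup i}$.
The claim follows from $|a+b|=1+ab$.

(b) For $i\in T$ let $v=w_R-w_{(R\sm T)\cup i}$.
The coefficient of $w_R$ in $J(v)$ is $\lambda_R$, and $|D_iv|=1-x^{T\sm i}$. Hence
\[
 |\lambda_R|\le\mean{|J_i(D_iv)|}\le1-\mean{J_i(x^{T\sm i})}.
\]
The last average is the coefficient of $w_i$ in $J(w_T)$.
By \eqref{eq:triple}, these three coefficients add up to $1-\lambda_T$.
Summing over $i\in T$ completes the proof.
\end{proof}

\subsection{Symmetric game maps}

\begin{defin}
Let $n\ge3$, and let $\mu$ be the majority game of players $1,2,3$: $\mu(S)=1$ if $|S\cap\{1,2,3\}|\ge2$, and $\mu(S)=0$ otherwise.
The \emph{majority loss} of a symmetric regular map $\gamma$ is
\[
 \eps=\eps(\gamma)=1-\big(\gamma(\mu)(\{1,2\})-\gamma(\mu)(\{1\})\big).
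\]
\end{defin}

Thus $\eps$ is the part of her marginal contribution that a pivotal voter loses in the associated game.
By Lemma \ref{lem:basic}(a),(b), $0\le\eps\le1$.

By symmetry, $g_R$ depends only on $r=|R|$, and we denote it by $g_r$.
For $T=\{1,2,3\}$ we have $\mu=\frac14(w_1+w_2+w_3-w_T)$.
The game $v=\gamma(\mu)$ has carrier $T$, is symmetric in these three players, and has $v(T)=1$.
So $\hat v(T)=\frac18\big(1-3v(\{1,2\})+3v(\{1\})\big)$, that is,
\begin{equation}\label{eq:loss}
 g_3\big(-\tfrac14\big)=-\tfrac14\big(1-\tfrac32\eps\big).
\end{equation}
With four players or more, this single value controls all the $g_r$ on the whole line.

\begin{prop}\label{prop:contraction}
Let $n\ge4$, and let $\gamma$ be symmetric and regular.
Then $|g_r(t)|\le(1-\eps/4)\,|t|$ for all $t\in\R$ and $2\le r\le n$.
\end{prop}

\begin{proof}
We may assume that $\gamma$ is smooth.
Indeed, let $\xi$ be a random game whose Walsh coefficients are independent, with a common smooth density supported in $[-\delta,\delta]$.
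The map $u\mapsto\E[\gamma(u+\xi)-\gamma(\xi)]$ is smooth and symmetric, and it is regular by \eqref{eq:recenter}.
As $\delta\to0$ it converges uniformly to $\gamma$, so its majority loss and its functions $g_r$ converge to those of $\gamma$.

The derivative of $\gamma$ at a game $u$ is a limit of maps of the form \eqref{eq:recenter}, so it is a linear regular map.
Its eigenvalues $\lambda_R(u)=\partial\Gamma_R(u)/\partial\hat u(R)$ satisfy Lemma \ref{lem:eigen}.
By Lemma \ref{lem:basic}(d), $\lambda_R(u)=g_{|R|}'(\hat u(R))$ whenever $\hat u$ vanishes on all the proper supersets of $R$.

For $2\le r<n$, take $R$ of size $r$, distinct $i,j\in R$ and $k\notin R$.
Put $R'=(R\sm j)\cup k$, so that $(R\triangle R')\cup i$ is the triple $T=\{i,j,k\}$.

\emph{Case $3\le r<n$.}
None of $R,R',T$ contains another.
Lemma \ref{lem:eigen}(a) at the game $t(w_R+w_{R'})+sw_T$ gives
\[
 2|g_r'(t)|\le1+g_3'(s)\qquad\forall s,t\in\R .
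\]
By \eqref{eq:loss} and the mean value theorem, $g_3'(s)=1-\frac32\eps$ for some $s$.
Hence $|g_r'|\le1-\frac34\eps$ everywhere.
Since $n\ge4$, this applies in particular to $r=3$.

\emph{Case $r=2$.}
The same inequality at the game $t(w_R+w_{R'})$ gives $2|g_2'(t)|\le1+g_3'(0)$.
Hence $|g_2'|\le1-\frac38\eps$.

\emph{Case $r=n$.}
Let $T$ be any triple. Lemma \ref{lem:eigen}(b) at the game $tw_N+sw_T$ gives
\[
 3|g_n'(t)|\le2+\frac{\partial}{\partial s}\Gamma_T(tw_N+sw_T).
\]
As $\gamma$ is nonexpansive, $|\Gamma_T(tw_N+sw_T)-g_3(s)|\le|t|$.
Averaging over $s\in[0,\ell]$, we obtain
\[
 3|g_n'(t)|\le2+\frac{g_3(\ell)+2|t|}{\ell}\le3-\frac34\eps+\frac{2|t|}{\ell}.
\]
Letting $\ell\to\infty$ gives $|g_n'|\le1-\frac14\eps$.

In each case the claim follows from $g_r(0)=0$.
\end{proof}

We can now prove the alternative \eqref{eq:dichotomy}.

\begin{thm}\label{thm:main}
Let $n\ge4$, and let $\gamma$ be a symmetric regular game map with majority loss $\eps$.
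\begin{enumerate}[label=(\alph*)]
 \item If $\eps=0$, there is $p\in[0,1]$ such that $\gamma(u)=p\,u+(1-p)\,u^*$ for all $u$.
 \item If $\eps>0$, then $\gamma^m(u)$ converges to the Shapley value $\phi(u)$ for all $u$. More precisely, there is a constant $C_n$, depending only on $n$, such that
 \[
  \|\gamma^m(u)-\phi(u)\|\le C_n\,m^{n-2}\,(1-\eps/4)^m\,\|u\|\qquad\forall m\ge1 .
 \]
\end{enumerate}
\end{thm}

\begin{proof}
(a) By \eqref{eq:loss}, every triple belongs to $\F$.
So the partition of Theorem \ref{thm:fixed} has the single block $N$, which is not of type (iii) because $n\ge4$.
Hence $\gamma$ fixes all constant sum games, and Proposition \ref{prop:rigid} applies.

(b) Put $\kappa=1-\eps/4\ge\frac34$.
By Lemma \ref{lem:basic}(c),(d) and Proposition \ref{prop:contraction}, for $|R|\ge2$ and every game $v$,
\[
 |\Gamma_R(v)|\le\kappa\,|\hat v(R)|+\sum_{R'\supsetneq R}|\hat v(R')| .
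\]
Let $y_m$ be the vector of the absolute values of the coefficients of $\gamma^m(u)$, indexed by the coalitions of size at least two.
Let $U$ be the matrix with entry $1$ at $(R,R')$ if $R\subsetneq R'$, and $0$ otherwise.
Then $U^{n-1}=0$ and, entry by entry,
\[
 y_m\le(\kappa\,\mathrm{Id}+U)^my_0=\sum_{l=0}^{n-2}\binom ml\kappa^{m-l}U^ly_0 .
\]
The entries of $y_0$ are at most $\|u\|$.
So those of $y_m$ are at most $m^{n-2}\kappa^m\|u\|$ times a constant depending only on $n$.

The value $\phi\circ\gamma$ satisfies the hypotheses of Theorem \ref{thm:young}, whence $\phi\circ\gamma=\phi$.
For $v=\gamma^m(u)$ it follows that
\[
 v-\phi(u)=v-\phi(v)=\sum_{|R|\ge2}\hat v(R)\big(w_R-\phi(w_R)\big).
\]
Since $\|w_R-\phi(w_R)\|\le2$, the estimate is proved.
\end{proof}

The linear dependence of the rate on $\eps$ cannot be improved.
For $0<t<1$, the map $u\mapsto(1-t)u+t\phi(u)$ has $\eps=\frac23t$ and converges exactly at the rate $1-\frac32\eps$.

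The first consequence is a joint characterization of the Shapley value and SHoGa, in which neither linearity nor the constant sum property is assumed.

\begin{cor}\label{cor:three}
For $n\ge4$, there are exactly three idempotent game maps satisfying GC, MON, NG and SYM: the identity, SHoGa, and the Shapley value.
\end{cor}

\begin{proof}
The three maps satisfy the axioms.
Conversely, an idempotent map with $\eps>0$ equals the limit of its iterates, which is $\phi$.
The map $\chi_p$ is idempotent only if $(2p-1)^2=2p-1$, that is, for $p=1$ and $p=\frac12$.
\end{proof}

The second consequence concerns the axioms of \cite{hamiache2001}.

\begin{defin}
A value $\psi$ is a \emph{Hamiache value} for $\gamma$ if it is continuous, $\psi(a)=a$ for every additive game $a$, and it is associated consistent with $\gamma$, that is, $\psi\circ\gamma=\psi$.
\end{defin}

\begin{cor}\label{cor:hamiache}
Let $n\ge4$, and let $\gamma$ be symmetric and regular. The following are equivalent:
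\begin{enumerate}[label=(\alph*)]
 \item the Shapley value is the only Hamiache value for $\gamma$;
 \item $\gamma$ is none of the maps $\chi_p$;
 \item $\gamma(\mu)\ne\mu$.
\end{enumerate}
They hold, in particular, if $\gamma$ is not the identity and preserves superadditivity.
\end{cor}

\begin{proof}
The game $\mu$ is constant sum, so each $\chi_p$ fixes it.
Also, the Banzhaf value $\psi_i(u)=2\hat u(i)$ is a Hamiache value for $\chi_p$, and it differs from $\phi$.
So (a) and (c) fail if (b) fails.

If (b) holds, then $\eps>0$ by Theorem \ref{thm:main}, which gives (c).
The Shapley value is a Hamiache value because $\phi\circ\gamma=\phi$.
Any Hamiache value satisfies $\psi(u)=\lim_m\psi(\gamma^m(u))=\psi(\phi(u))=\phi(u)$, which gives (a).

Finally, $\chi_p(\theta_N)$ equals $1-p$ on all nonempty proper coalitions, so it is superadditive only for $p=1$.
\end{proof}

\subsection{Game maps without symmetry}

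The duality map $\chi_0$ shows that the iterates of a regular map may oscillate with period two.
No other asymptotic oscillation is possible.
The proof combines Proposition \ref{prop:box} with a standard recurrence argument for nonexpansive maps, see \cite{lemmens}.

\begin{thm}\label{thm:period}
For every regular game map $\gamma$ and every game $u$, the limit $\pi(u)=\lim_m\gamma^{2m}(u)$ exists.
The map $\pi$ is regular and idempotent.
Its image is $\Fix\gamma^2$, and hence has the form described in Theorem \ref{thm:fixed}.
\end{thm}

\begin{proof}
The orbit of $u$ is bounded by $\|u\|$.
Choose even integers $m_1<m_2<\cdots$ such that $\gamma^{m_k}(u)$ converges to some $v$, and let $l_k=m_{k+1}-m_k$. Then
\[
 \|\gamma^{l_k}(v)-v\|\le\|v-\gamma^{m_k}(u)\|+\|\gamma^{m_{k+1}}(u)-v\|\longrightarrow0 .
\]
By the Arzel\`a--Ascoli theorem, a subsequence of the maps $\gamma^{l_k}$ converges pointwise to a regular map that fixes $v$.
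Fix $R$ and put $s=\hat v(R)$.
By Proposition \ref{prop:box}, the limit map also fixes $sw_R$.

By Lemma \ref{lem:basic}(c),(d), the coefficient of $w_R$ in $\gamma^m(sw_R)$ is the iterate $g_R^m(s)$.
So $g_R^{l_k}(s)\to s$ along the subsequence.
The sequence $|g_R^m(s)|$ is nonincreasing. If $l_k$ is unbounded along the subsequence, it must therefore be constant. If $l_k$ is bounded, then $s$ is periodic, and it is constant as well.
Thus the orbit of $s$ stays in $\{s,-s\}$ and returns to $s$, which implies $g_R^2(s)=s$.

Proposition \ref{prop:box}, applied to $\gamma^2$, now gives $\gamma^2(v)=v$.
So $\|\gamma^{2m}(u)-v\|$ is nonincreasing, and it tends to $0$.
The pointwise limit $\pi$ is regular, takes its values in $\Fix\gamma^2$, and fixes this set pointwise.
\end{proof}

As a result, games of two and three players decide whether associated consistency determines a value.

\begin{cor}\label{cor:test}
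Every regular map $\gamma$ has a Hamiache value.
It is unique if and only if $\gamma^2$ fixes no non-additive game with a carrier of at most three players.
\end{cor}

\begin{proof}
Since $\pi\circ\gamma^2=\pi$, the value $\frac12(\phi\circ\pi+\phi\circ\pi\circ\gamma)$ is a Hamiache value.

If the condition holds, the family $\F$ of $\gamma^2$ contains no pair and no triple, so it is empty by Lemma \ref{lem:triples}.
Then $\pi(u)$ is additive, and every Hamiache value satisfies $\psi(u)=\psi(\pi(u))=\pi(u)$.

Otherwise $\pi$ fixes some $sw_R$ with $s\ne0$ and $|R|\ge2$.
Let $c(u)$ be the absolute value of the coefficient of $w_R$ in $\pi(u)$.
The function $c+c\circ\gamma$ is continuous, invariant under $\gamma$, zero on additive games, and not identically zero.
Transferring this amount from player $2$ to player $1$ gives a second Hamiache value.
\end{proof}

If $\gamma$ is linear, so is $\pi$, and we can describe it completely.
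The proof leads to a flow on the graph used in \cite{MV}, the transitive closure of the Hasse diagram of coalitions.

\begin{thm}\label{thm:linear}
A game map $\pi$ is linear, regular and idempotent if and only if there are a partition $\Part$ of $N$, a random order $\prec$ on its blocks, and for each block a choice of $\rho_B$ as the identity or $\chi$, the latter only for $|B|\ge3$, such that
\[
 \pi(u)=\E\sum_{B\in\Part}\rho_B\big(u_{B,P_\prec(B)}\big)\qquad\forall u\in\G^N .
\]
\end{thm}

\begin{proof}
The maps \eqref{eq:ordered} for the different orders are linear regular projections onto the same subspace, so their averages are too.

Conversely, the image of $\pi$ equals $\Fix\pi$ and is a subspace.
By Theorem \ref{thm:fixed} it is $\bigoplus_{B\in\Part}F_B$, with blocks of types (i) and (ii).
Fix $B$, and let $\Pi_B(u)$ be the component of $\pi(u)$ in $F_B$.
The restriction of $\pi$ to $\G^B$ is a regular map on the player set $B$ with image $F_B$.
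It is the identity in type (i), and it is $\chi$ in type (ii) by Proposition \ref{prop:rigid}. Call it $\rho_B$.

For $Z\subseteq N\sm B$ and $v\in\G^B$, let $v^Z(S)=v(S)$ if $S\sm B=Z$, and $v^Z(S)=0$ otherwise.
Put $M_Z(v)=\Pi_B(v^Z)$, so that $\sum_ZM_Z=\rho_B$.
The game $u-\sum_Z(u_{B,Z})^Z$ is $S\mapsto u(S\sm B)$.
It has carrier $N\sm B$, so $\Pi_B$ vanishes on it. Hence
\[
 \Pi_B(u)=\sum_{Z\subseteq N\sm B}M_Z(u_{B,Z}).
\]

We claim that $M_Z=q(B,Z)\rho_B$ for a number $q(B,Z)\ge0$.
For $i\in B$, MON shows that $D_iv\ge0$ implies $D_iM_Z(v)\ge0$.
So $M_Z$ preserves carriers, and $D_iM_Z(v)$ is obtained from $D_iv$ by a nonnegative matrix.
The sum of these matrices over $Z$ is the matrix of $\rho_B$.
Therefore, for $x\in\{-1,1\}^{B\sm i}$,
\[
 D_iM_Z(v)(x)=a(x)\,D_iv(x)+b(x)\,D_iv(-x),
\]
with $a,b\ge0$ independent of $v$, and $b=0$ in type (i).

Taking $v=w_i$ shows that $a+b$ is a constant $q_i$.
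In type (ii), $M_Z(w_{\{i,j\}})$ is a constant sum game with carrier $\{i,j\}$, so it is additive.
Thus $(a-b)x_j$ is constant for each $j\in B\sm i$.
There are at least two such $j$, and so $a=b$.
In both types we have shown that $D_iM_Z(v)=q_iD_i\rho_B(v)$.
Let $R\subseteq B$ be a pair in type (i), or a triple in type (ii).
The coefficient of $w_R$ in $M_Z(w_R)$ equals $q_i$ for every $i\in R$.
Hence $q_i$ does not depend on $i$, which proves the claim.

Now GC reads
\[
 \sum_{B\in\Part}\ \sum_{Z\subseteq N\sm B}q(B,Z)\big(u(Z\cup B)-u(Z)\big)=u(N)\qquad\forall u\in\G^N .
\]
This says that the weights $q(B,Z)$ on the edges $(Z,Z\cup B)$ form a nonnegative unit flow from $\emptyset$ to $N$.
The graph is acyclic, so the flow is a convex combination of directed paths from $\emptyset$ to $N$.
Each path adds the blocks one at a time.
We obtain a random order in which $P_\prec(B)=Z$ with probability $q(B,Z)$, and the formula follows.
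\end{proof}

The last step is the one used by Weber \cite{weber} for values.
Ordering the blocks first and then working within each block is the scheme of Owen's value \cite{owen}.
There the coalition structure is part of the data, while here it is forced by the axioms.

\subsection{Examples}

\begin{ex}
Hamiache's map has $\eps(\eta_t)=2t$.
For the generalized value \eqref{eq:genvalue}, with the law of $X$ invariant under permutations, $\eps(\beta_X)$ is the probability that $X$ contains exactly one of two given players.
It equals $\frac13$ for the Shapley generalized value and $\frac12$ for the Banzhaf generalized value $\beta$.
So the iterates of $\beta$ converge to the \emph{Shapley} value.

For instance, take the glove game $u=\theta_{\{1,2\}}+\theta_{\{1,3\}}-\theta_T$, where $T=\{1,2,3\}$ and all other players are null.
A direct computation gives
\[
 \beta^m(u)=\phi(u)-4^{-m}\big(\theta_T-\phi(\theta_T)\big),\qquad m\ge1 .
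\]
The individual worths of the three players start from the Banzhaf value $(\frac34,\frac14,\frac14)$ and tend to $(\frac23,\frac16,\frac16)$.
\end{ex}

\begin{ex}
Let $s_{ij}(u)$ be the largest synergy between $i$ and $j$, that is, the maximum of $u(S\cup\{i,j\})-u(S\cup i)-u(S\cup j)+u(S)$ over $S\subseteq N\sm\{i,j\}$.
For any $1$-Lipschitz function $\varphi$ with $\varphi(0)=0$, put
\[
 \gamma(u)=\frac12\big(u+\phi(u)\big)+\frac1{4n\cdot n!}\sum_{i<j}\varphi\big(s_{ij}(u)\big)\,w_{\{i,j\}} .
\]
If $D_iu$ increases by a function $f\ge0$, the first term raises $D_i\gamma(u)$ by at least $\|f\|_\infty/(2\,n!)$ at every point.
Each $s_{ij}(u)$ changes by at most $2\|f\|_\infty$, so the second term cannot offset this increase.
Thus $\gamma$ is symmetric and regular, with $\eps=\frac13$.
This gives an infinite-dimensional family of nonlinear maps covered by Theorem \ref{thm:main}.
\end{ex}

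\begin{ex}
None of the hypotheses of Corollary \ref{cor:three} can be dropped. All the following maps are idempotent.
\begin{itemize}
 \item For $n=2$ and $n=3$, the map \eqref{eq:clip} with $B=N$ is symmetric, regular and nonlinear. It also violates \eqref{eq:dichotomy}.
 \item For $n\ge4$, the map $u\mapsto\sum_i\hat u(i)w_i+\hat u(N)w_N$ violates only GC. It satisfies MON because it replaces $D_iu$ by its conditional average given $x^{N\sm i}$.
 \item For $n\ge4$, the map $u\mapsto\phi(u)+\sum_{|R|=2}\hat u(R)w_R$ violates only MON. Here $D_i\gamma(u)$ still depends only on $D_iu$. This weaker property is enough for Young's theorem, but not for ours.
 \item The map $u\mapsto\phi(u)+\sum_{|R|=2}w_R$ violates only NG.
 \item The maps \eqref{eq:ordered} with at least two blocks violate only SYM.
\end{itemize}
\end{ex}

\section{Conclusions}

We studied associated games through axioms on the game map, with no formula prescribed.
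For symmetric regular maps on at least four players, the results can be summarized as follows.
First, repeated reassessment leads to the Shapley value at a geometric rate, unless the map is a convex combination of the identity and duality.
Second, the three-person majority game is enough to detect the exception.
Third, SHoGa is the only idempotent map besides the identity and the Shapley value.

Without symmetry, the even iterates still converge, and the fixed games are organized by a coalition structure.
For linear regular maps, the limit is built from a random order of the blocks, the identity and SHoGa.
For nonlinear maps without symmetry, we determined the image of the limit, but not a formula for it.

All the results concern maps defined on the whole of $\G^N$, and they rely on MON.
They do not cover the symmetric associated games that lead to other values, such as those of \cite{hwang,xu2015}, nor every probabilistic generalized value.
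It would be interesting to know whether a weaker monotonicity axiom admits a similar classification.

\end{document}
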